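# Directivity under one-way link failures: A cover-time law for the Perron vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how unbalanced a network becomes when its links fail at random, separately in each direction. The guarantees of S-ADDOPT and related push-sum methods degrade polynomially in $h$, the ratio of the largest to the smallest entry of the Perron vector, and $h$ can be exponential in the number $n$ of nodes. Take any undirected network whose links have effective resistance $o(1/\ln n)$, protect a uniformly random spanning tree, and let a fixed fraction of the other one-way links fail. We prove that the Perron vector stays within a factor $1+o(1)$ of its original value throughout the failures if and only if the cover time $t_{\rm cov}$ is $o(|\mathcal E|)$, where $|\mathcal E|$ is the number of links. Its logarithmic distortion then has exact order $\sqrt{t_{\rm cov}/|\mathcal E|}$. No mixing assumption is made. The protected tree is not needed for the upper bound on vertex-transitive networks, or for the exact order on abelian Cayley graphs. As a consequence, on regular networks in this regime S-ADDOPT obeys an error bound with no directivity factor.

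## I. Introduction

Consider $n$ nodes that minimize an average of private costs by exchanging messages over a directed graph. A node that knows its out-degree can choose column stochastic weights, and push-sum corrects the resulting bias by dividing by an estimate of the Perron vector $\boldsymbol\pi$ [2]. The cost of this correction is governed by $h:=\max_i\pi_i/\min_i\pi_i$. Qureshi, Xin, Kar and Khan [1] express it through a directivity constant $\tau$ in their analysis of S-ADDOPT, and their definition gives $h\le\tau\le h^9(1+\sqrt{nh}\,(h-1))$. Whether such guarantees are useful depends on how large $h$ actually is.

Related work in optimization treats $h$ as given. Liang, Huang, Xin and Yuan [3] bound the transient time of Push-DIGing by a multiple of $h^{14}$. They also show that a factor $\ln h$ is unavoidable in the worst case, and that $h=2^{n-1}$ is compatible with a constant spectral gap. In probability, Cooper and Frieze [4] determine $\boldsymbol\pi$ for random subgraphs of the complete digraph; see [5], [6], [7] for configuration models and dense random weights. All of these graphs mix rapidly. The continuum limits for geometric digraphs in [8], [9] require degrees polynomial in $n$. Sparse, slowly mixing networks lead to non-reversible random walks in random environments, which can be trapped [10] or diffusive [11]. Closest in spirit is Sabot [12], who bounds invariant measures by energies of flows, using an exact time-reversal identity special to Dirichlet weights.

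In this paper, we determine the Perron vector under random one-way failures on general networks. Our contributions are the following. (i) For an arbitrary network with redundant links and one protected outgoing link per node, we give a necessary and sufficient condition for the distortion of $\boldsymbol\pi$ to vanish. (ii) Under that condition we find its order and its leading term, a field comparable to the Gaussian free field. (iii) We remove the protection on symmetric networks. (iv) We deduce a guarantee for S-ADDOPT that involves only the intact network.

The proofs use several existing ideas. The relation between free fields and cover times is due to Ding, Lee and Peres [14], and the chaining tools are Talagrand's [15]. We also adapt size-biasing [16], forward–backward martingales [17], interpolation between independent copies [18], and sensitivity estimates of the kind used in homogenization [13].

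Section II describes the model and Section III states the results. Section IV contains the proofs, Section V gives examples, and Section VI concludes.

**Basic Notation:** For a function $f$ on the nodes, $\operatorname{osc}_Sf:=\max_Sf-\min_Sf$, and $S$ is omitted when it contains all nodes. The indicator of node $i$ is $\mathbf 1_i$. For an arc $e=(a,b)$, we set $\nabla_ef:=f(b)-f(a)$; the letters $a,b$ always denote the tail and head of $e$. Norms and inner products of vectors indexed by arcs are Euclidean. We use $O_P$ and $o_P$ for orders in probability, and $X=\Theta_P(r)$ means that $X/r$ and $r/X$ are both tight. Constants $C,c>0$ depend only on the survival probability $p$ below, and $n$ is taken large throughout.

## II. Problem Formulation

The intact network, or *backbone*, is a connected simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with degrees $d_i$ and Laplacian $L$. Each link consists of two opposite arcs. Let $v^i:=L^+\mathbf 1_i$ and $v^{ij}:=v^i-v^j$. The effective resistances $R_{ij}$ satisfy

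$$\tfrac12\langle\nabla f,\nabla v^{ij}\rangle=f(i)-f(j),\qquad \tfrac12\|\nabla v^{ij}\|^2=\operatorname{osc}v^{ij}=R_{ij}.\tag{1}$$

Let $R_*$ be the largest resistance between adjacent nodes, and $\bar R$ the largest between any two nodes.

**Assumption 1.** *The backbones form a sequence with $n\to\infty$ and $R_*\ln n\to0$.*

This is the usual condition under which random link sampling preserves the Laplacian [19]. In the examples of Section V, it says that the degree grows faster than $\ln n$.

Cauchy–Schwarz in (1), with $f=\mathbf 1_i/(d_i+1)-\mathbf 1_j/(d_j+1)$, gives $R_{ij}\ge\frac1{d_i+1}+\frac1{d_j+1}$. Hence

$$1/d_i\le 2R_*,\qquad 1/d_i+1/d_j\le\tfrac43R_{ij}\quad(i\ne j).\tag{2}$$

A *configuration* $\omega$ is a set of surviving arcs, identified with its indicator vector. It is *Bernoulli($q$)* if it contains each arc independently with probability $q$. Fix $p\in(0,1)$ and set $t_0:=\ln(1/p)$. We consider two failure models.

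- **Model I (independent).** The configuration $\omega$ is Bernoulli($p$).
- **Model T (tree-protected).** Fix a root $o$, draw a uniform spanning tree of $\mathcal G$, and orient it toward $o$. These $n-1$ arcs never fail. Every other arc fails at an independent exponential time of mean one. The configuration at time $t$ is $\omega_t$, and $\omega:=\omega_{t_0}$.

Thus Model T is Model I with at most one outgoing arc per node restored, chosen independently of the failures.

### A. S-ADDOPT on the surviving digraph

Node $i$ has $d_i^{\rm out}$ surviving outgoing arcs. It keeps weight $1/2$ and sends $1/(2d_i^{\rm out})$ along each of them, which defines a column stochastic matrix $B$. The nodes seek the minimizer $z^*$ of $\frac1n\sum_if_i$.

**Assumption 2.** *Each $f_i$ is $\mu$-strongly convex and $\ell$-smooth, with $\kappa:=\ell/\mu$. Given the past, the stochastic gradients are unbiased, independent across nodes, and have variance at most $\sigma^2$.*

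Let $\mathbf g_k$ stack the stochastic gradients at $\mathbf z_k$. From $\mathbf y_0=\mathbf 1$, $\mathbf z_0=\mathbf x_0$ and $\mathbf w_0=\mathbf g_0$, S-ADDOPT [1] iterates

$$\begin{aligned}\mathbf x_{k+1}&=B\mathbf x_k-\alpha_k\mathbf w_k,&\mathbf y_{k+1}&=B\mathbf y_k,\\ \mathbf z_{k+1}&=\operatorname{diag}(\mathbf y_{k+1})^{-1}\mathbf x_{k+1},&\mathbf w_{k+1}&=B\mathbf w_k+\mathbf g_{k+1}-\mathbf g_k.\end{aligned}\tag{3}$$

Let $T_i(\omega)$ count the spanning trees of $\omega$ oriented toward $i$. By the matrix-tree theorem [21], $\pi_i\propto T_i\,d_i^{\rm out}$. On the backbone, this is $\pi_i^0=d_i/(2|\mathcal E|)$. We study

$$\Phi_i(\omega):=\ln(\pi_i/\pi_i^0),\qquad H(\omega):=\operatorname{osc}\Phi(\omega),\tag{4}$$

with $H=\infty$ if $\omega$ is not strongly connected. On a regular backbone, $H=\ln h$.

## III. Main Results

The Gaussian free field of $\mathcal G$ is the centered Gaussian vector $\eta$ with covariance $L^+$, so that $\mathbb E(\eta_i-\eta_j)^2=R_{ij}$. Define $\Gamma(S):=\mathbb E\max_{i\in S}\eta_i$ and $\Gamma:=\Gamma(\mathcal V)$. Note that $R_{ij}\le C\Gamma(S)^2$ for $i,j\in S$.

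Let $t_{\rm cov}$ be the expected time for simple random walk on $\mathcal G$ to visit every node, from the worst start. By [14], with universal constants,

$$\Gamma\asymp\sqrt{t_{\rm cov}/|\mathcal E|}.\tag{5}$$

The leading term of $\Phi$ will be the linear field

$$\psi_i(\omega):=\sum_e\Big(\frac{\omega_e}{p}-1\Big)\theta_e^i,\qquad\theta_e^i:=\nabla_ev^i+\frac{\mathbf 1_i(a)}{d_i}.\tag{6}$$

For $\theta^{ij}:=\theta^i-\theta^j$ with $i\neq j$, expanding the square gives $\|\theta^{ij}\|^2=2R_{ij}-1/d_i-1/d_j$. By (1) and (2),

$$\tfrac23R_{ij}\le\|\theta^{ij}\|^2\le2R_{ij},\qquad\|\theta^{ij}\|_\infty\le3R_{ij}.\tag{7}$$

We use Freedman's inequality [22] in the following form. If a martingale $M$ starts at zero, has jumps of size at most $J$, and has predictable quadratic variation at most $V$, then

$$\mathbb P\big(\sup\nolimits_t|M_t|>\sqrt{2Vz}+Jz\big)\le2e^{-z}.\tag{8}$$

Two lemmas precede the theorems.

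**Lemma 1.** *Let $M^i$, $i\in S$, be martingales starting at zero. Suppose that $M^i-M^j$ has predictable quadratic variation at most $A^2R_{ij}$ and jumps at most $KR_{ij}$. Then*
$$\mathbb E\sup\nolimits_t\operatorname{osc}_SM_t\le C\big(A\Gamma(S)+K\Gamma(S)^2\big).$$

*Proof.* The majorizing measure theorem [15] gives sets $S_l\subseteq S$, with $|S_0|=1$ and $|S_l|\le2^{2^l}$, such that $\sum_l2^{l/2}r_l(i)\le C\Gamma(S)$ for all $i\in S$. Here $r_l(i)$ is the distance from $i$ to $S_l$ in the metric $\sqrt R$. Squaring gives $\sum_l2^lr_l(i)^2\le C\Gamma(S)^2$.

For $u\ge4$, apply (8) with $z=u2^l$ to every pair in $S_l\times S_{l-1}$. All these bounds hold outside an event of probability $Ce^{-u}$. Telescope along the nearest points to $i$ in $S_0,S_1,\dots$, and integrate over $u$. ∎

**Lemma 2.** *If $\omega$ is Bernoulli($p$), $|S|\ge2$ and $\Gamma(S)\to0$, then $\operatorname{osc}_S\psi=\Theta_P(\Gamma(S))$.*

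*Proof.* The upper bound follows from Lemma 1 and (7), revealing one arc at a time.

For the lower bound, let $\Theta:=\{\theta^i:i\in S\}$ and $\beta:=\mathbb E\max_{\theta\in\Theta}\sum_e\varepsilon_e\theta_e$, with independent random signs $\varepsilon_e$. For every set of vectors, Talagrand's chaining functionals satisfy [15, Ch. 5]
$$\gamma_2(\Theta,\|\cdot\|)\le C\big(\beta+\sqrt{\beta\,\gamma_1(\Theta,\|\cdot\|_\infty)}\big).$$
By (7), the left side is at least $c\Gamma(S)$, and the sets in the previous proof give $\gamma_1\le C\Gamma(S)^2$. Thus $\beta\ge c\Gamma(S)$. Symmetrization and Jensen's inequality yield $\mathbb E\operatorname{osc}_S\psi\ge c\Gamma(S)$.

Let $D^2:=\max_{i,j\in S}R_{ij}$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{osc}_S\psi)\le CD^2$. Fix a small $\epsilon$. If $D\le\sqrt\epsilon\,\Gamma(S)$, Chebyshev's inequality bounds $\mathbb P(\operatorname{osc}_S\psi\le\epsilon\Gamma(S))$ by $C\epsilon$. Otherwise, the Berry–Esseen theorem, applied to a pair attaining $D$, bounds it by $C(\sqrt\epsilon+D)$. Since $D\to0$, the claim follows. ∎

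Our first theorem requires no symmetry of the backbone.

**Theorem 1.** *Let Assumption 1 hold and consider Model T. Then*
$$\sup_{t\le t_0}H(\omega_t)\to0\ \text{ in probability}\quad\Longleftrightarrow\quad t_{\rm cov}/|\mathcal E|\to0.$$
*When this holds,*
$$H(\omega)=\Theta_P\Big(\sqrt{t_{\rm cov}/|\mathcal E|}\Big),$$
*and $\omega$ can be coupled with a Bernoulli($p$) configuration $\hat\omega\subseteq\omega$ so that $\operatorname{osc}\big(\Phi(\omega)-\psi(\hat\omega)\big)=o_P(\Gamma)$.*

Standard perturbation bounds for stationary distributions divide the size of the perturbation by a spectral gap. Here a constant fraction of all arcs disappears, and the gap may be polynomially small in $n$. The role of the protected tree is to make the ratios $T_i/T_o$ martingales. The next result uses symmetry in its place.

**Theorem 2.** *Let Assumption 1 hold, let $\mathcal G$ be vertex-transitive with $t_{\rm cov}/|\mathcal E|\to0$, and consider Model I.*

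*(i) We have $\mathbb E\min\{1,\ln h\}\le C\sqrt{t_{\rm cov}/|\mathcal E|}$.*

*(ii) Suppose also that the two ends of each link are exchanged by some automorphism. Then $\operatorname{osc}(\Phi(\omega)-\psi(\omega))=o_P(\Gamma)$ and $\ln h=\Theta_P\big(\sqrt{t_{\rm cov}/|\mathcal E|}\big)$.*

Part (ii) covers every abelian Cayley graph, through the map $x\mapsto a+b-x$. Both theorems also hold for the equal weights suggested in [1], which only multiply $\pi_i$ by $1+1/d_i^{\rm out}$ before normalization.

We now return to the algorithm.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal G$ be $\Delta$-regular with $t_{\rm cov}/|\mathcal E|\to0$ and spectral gap $\gamma:=\lambda_2(L)/\Delta$. Consider Model T, or Model I if $\mathcal G$ is vertex-transitive. Run (3) from a common point $z_0$ with $\alpha_k=8/(\mu(m+k))$ and $m=C_0\kappa^2/\gamma^2$, where $C_0$ is a large absolute constant. With probability tending to one over the failures, for all $k$,*
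$$\frac1n\,\mathbb E\|\mathbf z_k-\mathbf 1z^*\|_2^2\le\frac{32\sigma^2}{n\mu^2(m+k)}+\frac{2m^2Q^2}{(m+k)^2},$$
*where $Q:=\|z_0-z^*\|_2+(\sigma+\zeta)/\ell$ and $\zeta^2:=\frac1n\sum_i\|\nabla f_i(z^*)\|_2^2$.*

Neither the step-size nor the bound depends on which arcs failed. The proof is in Appendix C.

## IV. Convergence Analysis

Let $q\in[p,1]$ and $0<\delta\le1/2$. Call $\omega$ *$(q,\delta)$-typical* if, for all $f$ and $i$,

$$\Big|\sum_e\omega_e(\nabla_ef)^2-q\|\nabla f\|^2\Big|\le\delta q\|\nabla f\|^2,\qquad|d_i^{\rm out}-qd_i|\le\delta qd_i.\tag{9}$$

Relative to the form $\|\nabla f\|^2$, each form $(\nabla_ef)^2$ has norm at most $R_*/2$. The matrix and scalar Chernoff bounds [20], together with (2), therefore give, for fixed $\delta$,

$$\mathbb P\big(\text{a Bernoulli}(q)\text{ configuration is not }(q,\delta)\text{-typical}\big)\le4ne^{-c\delta^2/R_*}\le n^{-10}.\tag{10}$$

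A $(q,\delta)$-typical configuration is *$(q,\delta)$-good* if also $H(\omega)\le\delta$.

Consider the continuous-time walk that crosses each surviving arc at rate one. Let $\rho_{ij}$ be its expected time at $i$ before it hits $j$, starting from $i$. Cramer's rule and [21] give $\rho_{ij}=F_{ij}/T_j$, where $F_{ij}$ counts the spanning forests oriented toward the two roots $i,j$. On the backbone, $\rho_{ij}=R_{ij}$.

Write $\partial_eX:=X(\omega\cup e)-X(\omega\setminus e)$ and $\partial X:=(\partial_eX)_e$. The following deterministic estimates are proved in Appendix A.

**Lemma 3.** *Let $\omega$ be $(q,\delta)$-good. Adding or removing one arc preserves strong connectivity, and the following hold for $i\ne j$.*

*(a) Both $X=\Phi_i-\Phi_j$ and $X=\ln(T_i/T_j)$ satisfy $|\partial_eX|\le C\min\{R_{ij},R_*\}$ and $\|\partial X\|^2\le CR_{ij}$. Also, $|\partial_e\ln T_i|\le CR_*$.*

*(b) We have $\rho_{ij}\le CR_{ij}$, $|\partial_e\rho_{ij}|\le CR_{ij}^2$ and $\|\partial\rho_{ij}\|^2\le CR_{ij}^3$.*

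*(c) We have $\|\partial(\Phi_i-\Phi_j)-\theta^{ij}/q\|^2\le C\big(|q\rho_{ij}-R_{ij}|+(\delta+R_*)R_{ij}\big)$.*

By (c), the derivative of $\Phi$ is nearly deterministic once the scalars $q\rho_{ij}$ are close to $R_{ij}$. It suffices to check this on a small set of pairs.

**Lemma 4.** *Fix $\delta$, and suppose that $|S|\geq 2$ and $\Gamma(S)\to0$. There is a deterministic set $\mathcal P$ of pairs of distinct nodes of $S$ with two properties. First, $\sum_{\mathcal P}e^{-\epsilon/R_{ij}}\to0$ for every fixed $\epsilon>0$. Second, every $(q,\delta)$-good configuration with $|q\rho_{ij}/R_{ij}-1|\le3\delta$ on $\mathcal P$ satisfies*

$$\|\partial(\Phi_i-\Phi_j)-\theta^{ij}/q\|^2\le C\delta R_{ij}\qquad\text{for all }i,j\in S.\tag{11}$$

We call such a configuration *accurate*.

*Proof.* Work in the metric $\sqrt R$, in which $S$ has diameter $D\le C\Gamma(S)$. For each $r=2^{-l}D$, $l\ge0$, take a maximal $\delta r$-separated subset of $S$. Put into $\mathcal P$ its pairs at distance at most $2r$. By Sudakov's inequality, the subset has at most $\exp(C\Gamma(S)^2/(\delta r)^2)$ points. Scale $r$ thus contributes at most $e^{-\epsilon/(8r^2)}$ to the sum, and the total tends to zero.

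The vector in (11) is additive along chains of nodes, and its norm is always at most $C\sqrt{R_{ij}}$. Given $r/2<\sqrt{R_{ij}}\le r$, move $i$ and $j$ to their nearest points at scale $r$. This changes the vector by at most $C\delta r$. The new points either coincide or form a pair in $\mathcal P$, to which Lemma 3(c) applies. ∎

### A. Proof of Theorem 1

**Step 1. Averaging over the tree.** All spanning trees have $n-1$ arcs. Given the history of $\omega_t$, the protected tree is therefore uniform among the trees of $\omega_t$ oriented toward $o$. Hence $\omega_t$ is a Markov process in which a surviving arc $e$ fails at rate
$$\lambda_e=T_o(\omega_t\setminus e)/T_o(\omega_t)\le1.$$
On good configurations, $\lambda_e\ge1-CR_*$ by Lemma 3(a).

The *drift* of $X(t,\omega)$ is $\partial X/\partial t-\sum_{e\in\omega}\lambda_e\partial_eX$. Subtracting its time integral leaves a martingale whose predictable quadratic variation grows at rate at most $\|\partial X\|^2$.

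If $W$ counts a family of subgraphs with $r$ arcs each, then $\sum_{e\in\omega}W(\omega\setminus e)=(|\omega|-r)W(\omega)$. Applying this to both $W$ and $T_o$ gives, on good configurations,

$$\operatorname{drift}(W/T_o)=(n-1-r)\,W/T_o.\tag{12}$$

In particular, $T_i/T_o$ and $e^{-t}F_{ij}/T_o$ have zero drift.

We realize the process with independent rate-one Poisson clocks on the arcs. Each ring carries a uniform mark in $[0,1]$, and the arc fails if the mark is at most $\lambda_e$. Let $\hat\omega_t\subseteq\omega_t$ consist of the arcs whose clocks have not rung. It is Bernoulli($e^{-t}$).

Fix $\delta$, and let $t_\delta$ be the infimum of the times at which $\omega_t$ is not $(e^{-t},\delta)$-good. For a small fixed $\epsilon$, let $\check\omega_t$ consist of the arcs that have had no ring with mark at most $1-\epsilon$. Then $\hat\omega_t\subseteq\omega_t\subseteq\check\omega_t$ for $t\le t_\delta$.

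Both bounding processes are monotone and have Bernoulli marginals. Apply (10) to them, with a smaller tolerance, on a fine fixed grid of times. With probability $1-o(1)$, every configuration between $\hat\omega_t$ and $\check\omega_t$ is then $(e^{-t},\delta/2)$-typical, for all $t\le t_0$. On this event,

$$t_\delta\le t_0\quad\Longrightarrow\quad H(\omega_{t_\delta})>\delta.\tag{13}$$

**Step 2. Upper bound.** Let $S\ni o$, with $|S|\ge2$ and $\Gamma(S)\to0$. Up to a term independent of $i$,
$$\Phi_i=\ln(T_i/T_o)+\ln(d_i^{\rm out}/d_i)+t.$$
Since $T_i/T_o$ has zero drift, its logarithm has drift $O(\|\partial\ln(T_i/T_o)\|^2)=O(R_{io})$ before $t_\delta$. The arcs leaving $i$ fail at total rate $d_i^{\rm out}-1$, or $d_i^{\rm out}$ if $i=o$. The last two terms thus have combined drift $O(1/d_i)$.

The total drift is $O(\Gamma(S)^2)$ on $S$. Lemmas 1 and 3(a) now give

$$\mathbb E\sup_{t\le t_\delta\wedge t_0}\operatorname{osc}_S\Phi(\omega_t)\le C\Gamma(S).\tag{14}$$

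If $\Gamma\to0$, take $S=\mathcal V$. Then (13) and (14) show that $\mathbb P(t_\delta\le t_0)\to0$ and $\sup_{t\le t_0}H(\omega_t)=O_P(\Gamma)$.

**Step 3. Expansion on a subset.** Now assume only that $\sup_{t\le t_0}H(\omega_t)\to0$ in probability. By (13), $\mathbb P(t_\delta\le t_0)\to0$ for every fixed $\delta$. For any $S$ as in Step 2, we claim that

$$\operatorname{osc}_S\big(\Phi(\omega_{t_0})-\psi(\hat\omega_{t_0})\big)=o_P(\Gamma(S)).\tag{15}$$

For distinct $i,j\in S$, let $Z:=e^{-t}\rho_{ij}/R_{ij}$, which starts at one, and let $X:=T_j/T_o$. Both $X$ and $ZX$ have zero drift by (12). Before $t_\delta$, the product rule and Lemma 3 give
$$|\operatorname{drift}Z|=X^{-1}\Big|\sum_{e\in\omega}\lambda_e\,\partial_eZ\,\partial_eX\Big|\le C\sqrt{R_{ij}R_{jo}}\le C\Gamma(S)^2.$$
The jumps and predictable quadratic variation of the stopped martingale part of $Z$ are at most $CR_{ij}$. By (8), $|Z-1|\le\delta$ up to time $t_\delta\wedge t_0$, except with probability $2e^{-c\delta^2/R_{ij}}$. Sum over the pairs of Lemma 4. With probability $1-o(1)$, $\omega_t$ is accurate and $\hat\omega_t$ is typical for all $t\le t_0$. Stop the processes if either property fails.

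The martingale $\psi_i(t):=\sum_e(e^t\hat\omega_{t,e}-1)\theta_e^i$ ends at $\psi_i(\hat\omega_{t_0})$. Let $\Xi:=\Phi-\psi(t)$. The jumps of $\Xi_i-\Xi_j$ are at most $CR_{ij}$ and are of three kinds.

1. An arc of $\hat\omega_t$ rings and fails. By (11), these jumps contribute at most $C\delta R_{ij}$ to the rate of quadratic variation.
2. An arc of $\hat\omega_t$ rings and survives. Each does so at rate at most $CR_*$, so the contribution is at most $CR_*R_{ij}$.
3. An arc of $\omega_t\setminus\hat\omega_t$ fails. Both configurations satisfy (9), so $\sum_{e\in\omega_t\setminus\hat\omega_t}(\theta_e^{ij})^2\le C\delta R_{ij}$. With (11), the contribution is at most $C\delta R_{ij}$.

Lemma 1 and the drift bound of Step 2 give $\mathbb E\operatorname{osc}_S\Xi\le C(\sqrt\delta\,\Gamma(S)+\Gamma(S)^2)$ for the stopped process. Since $\delta$ is arbitrary, (15) follows.

**Step 4. Conclusion.** If $\Gamma\to0$, then Step 2, (15) with $S=\mathcal V$, Lemma 2 and (5) give all the direct assertions.

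Conversely, suppose that $\sup_{t\le t_0}H(\omega_t)\to0$ in probability. Choose $r_n\to0$ with $r_n\ge\sqrt{R_*}$ such that this supremum is $o_P(r_n)$. Suppose that $\Gamma\ge r_n$ along a subsequence.

Grow $S$ from $\{o\}$, one adjacent node at a time. Each addition increases $\Gamma(S)$ by at most $\sqrt{R_*}$, so we can stop with $r_n\le\Gamma(S)\le2r_n$. Then (15) gives $\operatorname{osc}_S\psi=o_P(\Gamma(S))$, which contradicts Lemma 2. Hence $\Gamma\to0$. ∎

### B. Proof of Theorem 2

**Step 1. A path between independent samples.** Let $\omega,\omega'$ be independent Bernoulli($q$) configurations, with $q\in[p,1]$. Switch arc $e$ from $\omega_e$ to $\omega'_e$ at an independent uniform time $U_e\in[0,1]$, and call the resulting path $\omega^{(t)}$. For functions $f_e$ of the configuration that do not depend on coordinate $e$, define
$$I_t(f):=\sum_{e:\,U_e\le t}f_e(\omega^{(U_e)})\,(\omega'_e-\omega_e).$$

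On $[0,1/2]$, the sum with $\omega'_e-q$ in place of $\omega'_e-\omega_e$ is a martingale: reveal $\omega$ at time zero and $\omega_e'$ at time $U_e$. Arcs switch at rate at most two. The predictable quadratic variation is therefore at most $\sup_\omega\sum_ef_e(\omega)^2$, and the jumps are at most $\sup|f_e|$.

For the arcs with $U_e\le1/2$, exchange $\omega_e$ with $\omega_e'$ and replace $U_e$ by $1/2-U_e$. This preserves the law and reverses the path on $[0,1/2]$. So the sum with $\omega_e-q$, read backward from time $1/2$, is a martingale with the same bounds. Reversing the whole path handles $[1/2,1]$.

Thus $I_t(f)$ is a signed sum of at most eight values of four martingales, each linear in $f$. Both (8) and Lemma 1 apply to it, with larger constants.

We also record the use of symmetry. Let $\Xi(\omega)$ be a field on $\mathcal V$ that commutes with automorphisms, and let $A$ be an invariant set of configurations on which it is defined. By transitivity, $\mathbb E[\Xi(\omega');\omega'\in A]$ is a constant vector. Jensen's inequality gives

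$$\mathbb P(A)\,\mathbb E[\operatorname{osc}\Xi;A]\le\mathbb E\big[\operatorname{osc}(\Xi(\omega)-\Xi(\omega'));\ \omega,\omega'\in A\big].\tag{16}$$

**Step 2. Proof of (i).** Set $f_e^i:=\partial_e\Phi_i$ when both $\omega\cup e$ and $\omega\setminus e$ are $(q,1/2)$-good, and $f_e^i:=0$ otherwise. By Lemma 3(a), $Y:=\sup_t\operatorname{osc}I_t(f)$ has mean at most $C\Gamma$.

Let $N$ be the event that $Y>1/8$ or that some state of the path is not $(q,1/2)$-typical. The path has at most $n^2$ states, each Bernoulli($q$), and $\Gamma\ge c/\sqrt n$ by (2). Hence $\mathbb P(N)\le C\Gamma$.

Suppose that $H(\omega)\le1/4$ and $N$ does not occur. One switch from a good state changes $H$ by at most $CR_*$. By induction along the path, every state is good and

$$\operatorname{osc}\big(\Phi(\omega^{(t)})-\Phi(\omega)\big)\le Y\qquad(0\le t\le1).\tag{17}$$

Let $A:=\{H\le1/4\}$, and suppose that $\mathbb P(A)\ge1/2$. Then (16) and (17) give $\mathbb E[H;A]\le C\Gamma$, so $\mathbb P(H\le1/8)\ge1/4$. By (17) and independence,
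$$\mathbb P(H\le1/8)\,\mathbb P(H>1/4)\le\mathbb P(N).$$
We have shown that $\mathbb P(A)\ge1/2$ implies $\mathbb P(A)\ge1-C\Gamma$, uniformly in $q\in[p,1]$.

Now $\mathbb P(A)$ is a polynomial in $q$ that equals one at $q=1$. By continuity, it stays above $1-C\Gamma$ on $[p,1]$. Together with $\mathbb E[H;A]\le C\Gamma$, this proves (i).

**Step 3. Proof of (ii).** Take $q=p$. We need an estimate for a single pair, proved in Appendix B.

**Lemma 5.** *Under the hypotheses of Theorem 2(ii), $\max_{i\ne j}\mathbb P(|p\rho_{ij}/R_{ij}-1|>\epsilon)\to0$ for every $\epsilon>0$.*

Fix $\delta$. By (i), (10) and (17), the whole path is $(p,\delta)$-good with probability $1-o(1)$. Apply Step 1 and (8) to $f_e=\partial_e\rho_{ij}/R_{ij}$, restricted to good configurations as above. Sum over the set $\mathcal P$ of Lemma 4, with $S=\mathcal V$. With probability $1-o(1)$,
$$\sup\nolimits_t|\rho_{ij}(\omega^{(t)})-\rho_{ij}(\omega)|\le\delta R_{ij}\qquad\text{for all }(i,j)\in\mathcal P.$$

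The pair in $\mathcal P$ that maximizes $|p\rho_{ij}(\omega)/R_{ij}-1|$ is independent of $\omega'$. By Lemma 5, its error at $\omega'$ is at most $\delta$ with probability $1-o(1)$. The maximal error is then at most $2\delta$ at $\omega$, and at most $3\delta$ along the path. So every state is accurate.

Let $\Xi:=\Phi-\psi$, and apply Step 1 to $\partial_e\Xi$, restricted to switches between accurate configurations. By (11) and Lemma 1, the expected supremum is at most $C(\sqrt\delta\,\Gamma+\Gamma^2)$. As $\delta$ is arbitrary,
$$\operatorname{osc}(\Xi(\omega)-\Xi(\omega'))=o_P(\Gamma).$$

By (i) and Lemma 2, $\operatorname{osc}\Xi=O_P(\Gamma)$. Apply (16) with $A=\{\operatorname{osc}\Xi\le K\Gamma\}$. For fixed $K$, its right side is $o(\Gamma)$ by bounded convergence. Letting $K\to\infty$ gives $\operatorname{osc}\Xi=o_P(\Gamma)$. Lemma 2 and (5) complete the proof. ∎

## V. Examples

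In each example, all degrees are of order $\Delta$, with $\Delta/\ln n\to\infty$. Whenever all resistances are of order $1/\Delta$, Sudakov's inequality and a union bound give $\Gamma^2\asymp\ln n/\Delta$.

**Structured networks.** On a regular expander, $R_{ij}\le2/\lambda_2(L)=O(1/\Delta)$. Hence $\ln h=\Theta_P(\sqrt{\ln n/\Delta})$ in Model T, and in Model I when Theorem 2(ii) applies.

**Ad hoc networks.** Place the nodes independently in a square, with any density bounded above and below, and join those within a common range. With high probability, the square splits into cells of $\Theta(\Delta)$ nodes such that adjacent cells are completely joined. Spreading a grid flow evenly over the links between cells gives
$$R_{ij}=O(1/\Delta+\ln n/\Delta^2)=O(1/\Delta).$$
Theorem 1 yields $H=\Theta_P(\sqrt{\ln n/\Delta})$. This is the same order as on an expander, although the spectral gap is only of order $\Delta/n$. For the lattice version on a torus, Theorem 2 gives the same conclusion without protection.

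**Rings.** Join each node of a cycle to its $\Delta$ nearest nodes. The same flow construction, together with (1) applied to a truncated distance function and (2), gives $R_{ij}\asymp1/\Delta+|i-j|/\Delta^3$, where $|i-j|$ is the cyclic distance. Gaussian comparison with white noise plus a Brownian bridge yields
$$\Gamma^2\asymp\frac{\ln n}{\Delta}+\frac n{\Delta^3}.$$
In Model T, $h\to1$ throughout the failures if and only if $\Delta/n^{1/3}\to\infty$. Rings therefore need polynomial degree to stay balanced, while planar networks need only slightly more than logarithmic degree.

## VI. Conclusions

Under random one-way failures, the cover time of the intact network determines whether the Perron vector is asymptotically preserved, and at what rate. Where it is preserved on a regular backbone, S-ADDOPT can be tuned and analyzed from the backbone alone. Two questions remain open. We do not determine how large $h$ becomes when $t_{\rm cov}/|\mathcal E|$ is large. We also do not know whether the protected tree can be removed on backbones without symmetry.

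## Appendix A: The Effect of a Single Arc

We prove Lemma 3. Let $\mathcal Lf(a):=-\sum_b\omega_{(a,b)}\nabla_{(a,b)}f$. Let $\nu\propto(T_i)_i$ be its positive left null vector, normalized to have average one. Since $\omega$ is good, $\nu_i=e^{O(\delta)}$. Stationarity gives $\sum_e\nu_a\omega_e\nabla_ef=0$ for every $f$. Applying this to $f^2$ and using (9), we obtain

$$\sum_a\nu_af(a)\mathcal Lf(a)=\tfrac12\sum_e\nu_a\omega_e(\nabla_ef)^2=e^{O(\delta)}\,\tfrac q2\|\nabla f\|^2.\tag{18}$$

Let $G_j(x,i)$ be the expected time at $i$ for the walk started at $x$ and killed at $j$. The strong Markov property, applied to the walk and to its time reversal, gives

$$G_j(x,i)\le G_j(i,i),\qquad G_j(x,i)\le(\nu_i/\nu_x)\,G_j(x,x).\tag{19}$$

**Step 1. Potentials.** Let $u:=G_j(\cdot,i)$, and abbreviate $\rho=\rho_{ij}$, $R=R_{ij}$ and $v=v^{ij}$. Then
$$\mathcal Lu=\mathbf 1_i-(\nu_i/\nu_j)\mathbf 1_j,\qquad0=u(j)\le u\le u(i)=\rho.$$
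By (18), $\frac q2\|\nabla u\|^2=e^{O(\delta)}\rho$. By (1), $\rho=\frac12\langle\nabla u,\nabla v\rangle$. Cauchy–Schwarz gives $\rho\le CR$ and $\|\nabla u\|^2\le CR$. Expanding a square then gives

$$\tfrac12\|q\nabla u-\nabla v\|^2=R-q\rho+O(\delta R).\tag{20}$$

Define $J_e^{ij}:=(\nu_a/\nu_i)\nabla_eu$ and $J^{ii}:=0$. Since $\mathcal L(u/\nu_i)=\mathbf 1_i/\nu_i-\mathbf 1_j/\nu_j$, we have $J_e^{ij}=J_e^{ia}-J_e^{ja}$. By (19),
$$0\le J_e^{ia}=(\nu_a/\nu_i)\,G_a(b,i)\le(\nu_a/\nu_b)\,\rho_{ba}\le CR_*.$$
Therefore $|J_e^{ij}|\le C\min\{R,R_*\}$ and $\|J^{ij}\|^2\le CR$.

**Step 2. The Perron vector.** Change $\omega_e$ by $s=\pm1$, and mark the new quantities with primes. Then $\mathcal L'f=\mathcal Lf-s\mathbf 1_a\nabla_ef$. The identity $\sum_iG_a(b,i)\mathcal Lf(i)=\nabla_ef$ shows that the vector with entries $\nu_i(1+sJ_e^{ia})$ is a left null vector of $\mathcal L'$.

This vector is positive, so every arc of the new digraph lies on a cycle. The underlying undirected graph is still connected, so the new digraph is strongly connected. Since $T_a$ does not involve arcs leaving $a$,
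$$T_i'=T_i\,(1+sJ_e^{ia}).$$
Consequently, $|\partial_e\ln T_i|\le CR_*$ and $\partial_e\ln(T_i/T_j)=(1+O(R_*))J_e^{ij}$. Also,
$$\partial_e\ln d_i^{\rm out}=(1+O(\delta+R_*))\,\frac{\mathbf 1_i(a)}{qd_i}.$$
Together with (2) and (20), these formulas prove (a) and (c).

**Step 3. The occupation time.** Away from $j$, we have $\mathcal L'(u'-u)=s\mathbf 1_a\nabla_eu$. Hence $\rho'-\rho=s\,G_j'(i,a)\nabla_eu$. By (19), $|\rho'-\rho|\le C\rho'|J_e^{ij}|$. Since $|J_e^{ij}|\le CR_*$, this forces $\rho'\le2\rho$. Thus $|\partial_e\rho|\le CR|J_e^{ij}|$, which proves (b). ∎

## Appendix B: Proof of Lemma 5

Fix $\delta\le1/4$. We first construct an invariant law that is supported on $(p,\delta)$-good configurations and satisfies a Poincaré inequality.

**Step 1. A change of measure.** Let $\mathcal D(X):=p(1-p)\,\mathbb E\|\partial X\|^2$. The Efron–Stein inequality states that $\operatorname{Var}X\le\mathcal D(X)$. Let $\chi\ge0$ minimize $\mathcal D$ among functions supported on good configurations with $\mathbb E\chi^2=1$, and let $\lambda_0$ be the minimum.

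To bound $\lambda_0$, use the trial function that equals $(1-H/\delta)_+$ on $(p,\delta)$-typical configurations and zero elsewhere. Its second moment tends to one by Theorem 2(i). Switches involving an atypical configuration contribute $o(1)$ to $\mathcal D$, by (10).

Any other switch that changes the trial function joins two $(p,2\delta)$-good configurations. Charge it to the one with larger $H$. The change in $H$ is at most $|\partial_e(\Phi_i-\Phi_j)|$, where $i,j$ attain that larger oscillation. Lemma 3(a) gives $\lambda_0\le C\bar R/\delta^2+o(1)\to0$.

By the min–max principle, the second eigenvalue of $\mathcal D$ on this subspace is at least one. So $\chi$ is unique, and hence invariant under automorphisms. Since $\operatorname{Var}\chi\le\lambda_0$, the law $\tilde{\mathbb P}:=\chi^2\mathbb P$ is within $o(1)$ of $\mathbb P$ in total variation.

If $\tilde{\mathbb E}X=0$, then $\chi X$ is orthogonal to $\chi$. The eigenvalue equation for $\chi$, tested against $\chi X^2$, gives

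$$\begin{aligned}(1-\lambda_0)\,\tilde{\mathbb E}X^2&\le\mathcal D(\chi X)-\lambda_0\tilde{\mathbb E}X^2\\&=p(1-p)\sum_e\mathbb E\big[\chi(\omega\cup e)\chi(\omega\setminus e)(\partial_eX)^2\big]\le C\,\tilde{\mathbb E}\|\partial X\|^2.\end{aligned}\tag{21}$$

**Step 2. The stationary flow.** For $\xi$ with $\xi_{(a,b)}=-\xi_{(b,a)}$, define $\Lambda(\xi):=\sum_e\nu_a\omega_e\xi_e$, with $\nu$ as in Appendix A. Each link is reversed by an automorphism, so $\tilde{\mathbb E}\Lambda(\xi)=0$ for deterministic $\xi$. Let $K<\infty$ be the least constant such that $\tilde{\mathbb E}\Lambda(\xi)^2\le K\|\xi\|^2$ for all such $\xi$. We show that $K\le C$.

Write $\bar f_e:=(f(a)+f(b))/2$, and set
$$N(\xi):=\sup\{\Lambda(\bar f\xi):f(o)=0,\ \|\nabla f\|\le1\},$$
where $o$ is any fixed node and products are entrywise. For an orthonormal basis $(f_l)$ of this space of functions, $N(\xi)^2=\sum_l\Lambda(\bar f_l\xi)^2$. Moreover, $\sum_lf_l(x)^2=R_{xo}/2$ by (1). Each $\bar f_l\xi$ is antisymmetric, so

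$$\tilde{\mathbb E}N(\xi)^2\le K\bar R\,\|\xi\|^2.\tag{22}$$

Solve $\mathcal Lf(a)=\sum_b\omega_{(a,b)}\xi_{(a,b)}-\Lambda(\xi)/n$ with $f(o)=0$. Change $\omega_e$ by $s=\pm1$, and pair this equation with the new normalized null vector $\nu'$. This gives
$$\Lambda'(\xi)-\Lambda(\xi)=s\nu'_a(\xi_e+\nabla_ef),$$
so $\|\partial\Lambda(\xi)\|\le C(\|\xi\|+\|\nabla f\|)$.

Next, use (18), the identity $f(a)=\bar f_e-\frac12\nabla_ef$, and the bound $\max|f|\le\sqrt{\bar R}\,\|\nabla f\|$. They give
$$\|\nabla f\|\le C\big(\|\xi\|+N(\xi)+\sqrt{\bar R}\,|\Lambda(\xi)|\big).$$
Now (21) and (22) imply $K\le C+C\bar RK$. Since $\bar R\to0$, we conclude that $K\le C$.

**Step 3. Comparison with the resistance.** Take $u,v,\rho,R$ as in Appendix A. Pair $\mathcal Lu$ with $\nu v$, and use $\sum_e\nu_a\omega_e\nabla_e(uv)=0$:
$$\nu_iR=\sum_e\nu_a\omega_e\,u(b)\nabla_ev=\Lambda(\bar u\nabla v)+\tfrac12\sum_e\nu_a\omega_e\nabla_eu\,\nabla_ev.$$
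By (9), polarization and (1), the last term is $p\rho+O(\delta R)$.

Since $\Lambda(\nabla v)=0$, we may subtract $u(o)$ from $u$ in the first term. Its absolute value is therefore at most $C\sqrt R\,N(\nabla v)$. By (22),
$$\tilde{\mathbb E}\,|p\rho/R-1|\le C\big(\delta+\sqrt{\bar R}\big),$$
uniformly in $i,j$. Apply Markov's inequality, return from $\tilde{\mathbb P}$ to $\mathbb P$, and let $n\to\infty$ and then $\delta\to0$. ∎

## Appendix C: Proof of Corollary 1

**Step 1. Mixing.** By the theorems and the typicality established in their proofs, $\omega$ is $(p,\delta)$-good with probability $1-o(1)$, for any fixed $\delta$. Take $\delta$ small, so that $h\le2$.

Write $B^\top=(I+P)/2$, where $P$ is a contraction in $L^2(\boldsymbol\pi)$. For $f$ of mean zero in that space, (9) gives
$$\|B^\top f\|^2\le\|f\|^2-\tfrac12\langle f,(I-P)f\rangle\le\big(1-\tfrac12(1-C\delta)\gamma\big)\|f\|^2.$$
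By duality, $\|B^k\mathbf r\|_2\le\sqrt2\,\lambda^k\|\mathbf r\|_2$ for zero-sum $\mathbf r$, where $\lambda:=1-\gamma/5\ge1/2$. Applying $B^k$ to $\boldsymbol\pi/\max_i\pi_i\le\mathbf 1\le\boldsymbol\pi/\min_i\pi_i$ shows that all entries of $\mathbf y_k$ lie in $[1/2,2]$.

**Step 2. Two recursions.** From here on, constants are absolute and bars denote averages over nodes. Define
$$\mathbf r_k:=\mathbf x_k-\mathbf y_k\bar x_k,\qquad E_k^2:=\tfrac1n\mathbb E\|\mathbf r_k\|_2^2,\qquad D_k^2:=\mathbb E\|\bar x_k-z^*\|_2^2.$$
The error to be bounded is at most $(D_k+2E_k)^2$. From (3), we have $\bar w_k=\bar g_k$, $\mathbf r_0=0$, and
$$\mathbf r_{k+1}=B\mathbf r_k-\alpha_k(\mathbf w_k-\mathbf y_{k+1}\bar w_k),\qquad\mathbf w_k=\mathbf g_k+\sum_{j<k}B^{k-1-j}(B-I)\mathbf g_j.$$
The forcing term in the first equation and the vectors $(B-I)\mathbf g_j$ have zero sum. By Step 1 and Assumption 2,

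$$E_k\le C\sum_{j<k}\alpha_j(k-j)\lambda^{k-j}\big(\sigma+\zeta+\ell(D_j+2E_j)\big).\tag{23}$$

Since $\alpha_k\le1/\ell$, an exact gradient step contracts by $1-\alpha_k\mu$. Therefore

$$D_{k+1}^2\le\big((1-\alpha_k\mu)D_k+2\alpha_k\ell E_k\big)^2+\alpha_k^2\sigma^2/n.\tag{24}$$

**Step 3. Induction.** Set
$$V_k^2:=\frac{16\sigma^2}{n\mu^2(m+k)}+\frac{m^2Q^2}{(m+k)^2}.$$
We show that $D_k\le V_k$ and $E_k\le V_k/(8\kappa)$. Both hold at $k=0$.

For $j\le k$, the ratios $\alpha_j/\alpha_k$ and $V_j/V_k$ are at most $1+\gamma(k-j)$. If the two bounds hold before time $k$, then (23) gives
$$E_k\le\frac{C\alpha_k}{\gamma^2}(\sigma+\zeta+\ell V_k)\le\frac{C\kappa}{m\gamma^2}V_k\le\frac{V_k}{8\kappa}$$
for large $C_0$. If they hold at time $k$, then (24) gives
$$D_{k+1}^2\le\Big(1-\frac6{m+k}\Big)V_k^2+\frac{64\sigma^2}{n\mu^2(m+k)^2}\le\Big(1-\frac2{m+k}\Big)V_k^2\le V_{k+1}^2.$$
This closes the induction. Finally, $(D_k+2E_k)^2\le2V_k^2$, which is the stated bound. ∎
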